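# Limiting Efficiency of Repeated One-sided Twicing at the Boundary in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated twicing of a one-sided smoother raises the order of its boundary bias at every step. We determine the cost in asymptotic variance when all steps use the same bandwidth and the same kernel on $[0,1]$. Efficiency is measured against the minimum variance kernel of the same order on the same window. As the number of steps grows, it tends to zero exponentially for the usual kernels and local polynomials of every degree. The best possible limit is $4/\pi^2$ for Nadaraya-Watson smoothing and $0.569\ldots$ for local linear smoothing, and each is attained by exactly one equivalent kernel. For base kernels of order $r$ the best limit lies between $r^2/\{(r+1)(r+2)\}$ and $r/(r+1)$.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from the model

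$$Y=m(X)+\varepsilon,\qquad E(\varepsilon|X)=0,\qquad \mathrm{Var}(\varepsilon|X)=\sigma^2,$$

where $X\ge0$ has density $f$. We wish to estimate $m$ at the boundary point $0$. Given a kernel $K$, a bandwidth $h$ and a degree $p$, the $k$-fold one-sided twicing estimator $\widetilde m_k$ is obtained as follows.

**Step 1:** At each $x$, fit a polynomial of degree $p$ with weights $K((X_i-x)/h)$, using only the $X_i$ in $[x,x+h]$. Call the fitted value $\widetilde m_1(x)$ and put $j=1$.

**Step 2:** If $j<k$, apply the same one-sided smoother to the residuals $Y_i-\widetilde m_j(X_i)$.

**Step 3:** Add the result to $\widetilde m_j$ to get $\widetilde m_{j+1}$, increase $j$ by one, and return to Step 2.

Stuetzle and Mittal (1979) related twicing to higher-order kernels, and Abdous (1995) iterated that construction. Jo (1997) applied it to the boundary kernels of Nadaraya-Watson and local linear smoothing, and stated biases of order $h^2$ and $h^4$. These expansions fail in general for the two-sided residuals used there (Section 3). That the two-sided correction misses the leading boundary bias was also observed, in a bootstrap setting, by Cavaliere et al. (2026). Theorem 1 shows that Jo's expansions do hold for the one-sided procedure, and extends them to every $k$.

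This leads to our question: is repeated twicing an efficient way to build boundary kernels of high order, and which kernel should be twiced? For two-sided Nadaraya-Watson smoothing, Park, Lee and Ha (2009) proved that a fixed number of steps reduces the interior bias and preserves the order of the variance. Di Marzio and Taylor (2008) and Cornillon, Hengartner and Matzner-Løber (2008) showed that stability of the iteration is governed by positive definiteness of $K$.

The one-sided iteration behaves differently. Theorem 2 is an exact formula for its variance constant. Theorem 3, the main result, characterizes the best limiting efficiency over all square integrable kernels of a given order on $[0,1]$, even when the kernel may depend on $k$. Theorem 4 evaluates it in Jo's two cases. Theorem 5 shows that the usual kernels, including positive definite ones, have exponentially growing variance. Throughout, $n\to\infty$ first and $k\to\infty$ afterwards.

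Our proof reduces the question to a continuous version of Halász's problem on polynomials with a prescribed zero on the unit circle. Lachance, Saff and Varga (1979) solved that problem explicitly for a simple zero, and reduced multiple zeros to weighted Chebyshev polynomials; see also Bergman and Rubin (2024). We borrow their idea of building the extremal from such a polynomial and its derivative. Our constant $\pi^2/4$ is the counterpart of the expansion $1+\pi^2/(8n)+O(n^{-2})$ of their extremal value in degree $n$.

## 2. Asymptotic boundary MSE and efficiency of repeated twicing

Assume that $m$ and $f$ are infinitely differentiable on a right neighbourhood of $0$, and that $f(0)>0$. The kernel $K$ is symmetric, nonnegative, zero outside $[-1,1]$ and Lipschitz on $[0,1]$, with $K(0)>0$.

Write $\gamma_l(L)=\int u^lL(u)du$. Let $\mathcal L_r$ be the set of real $L\in L^2[0,1]$, extended by zero, with $\gamma_0(L)=1$ and $\gamma_l(L)=0$ for $0<l<r$. The equivalent boundary kernel of degree $p$ is $K_{(p)}=qK$ on $[0,1]$, where $q$ is the polynomial of degree at most $p$ such that

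$$\int_0^1 qKP\,du=P(0)\quad\text{for all polynomials $P$ of degree at most }p. \tag{2.1}$$

It belongs to $\mathcal L_r$ with $r=p+1$. For any $L\in\mathcal L_r$, with convolution powers $L^{*j}$, put

$$L^{[k]}=\sum_{j=1}^k(-1)^{j-1}\binom kj L^{*j},\qquad V_k(L)=\int_0^k L^{[k]}(u)^2du .$$

Thus $L^{[2]}=2L-L*L$ is the twicing kernel.

**Theorem 1.** Fix $p$ and $k$, and let $r=p+1$ and $L=K_{(p)}$. If $h\to0$ and $nh\to\infty$, then, conditionally on the design,

$$\mathrm{MSE}(\widetilde m_k(0))=\left\{\Big(\frac{\gamma_r(L)}{r!}\Big)^k m^{(rk)}(0)h^{rk}\right\}^2+\frac{\sigma^2V_k(L)}{nhf(0)}+o_P\Big(h^{2rk}+\frac1{nh}\Big).$$

**Proof.** Put $\epsilon_n=(nh)^{-1/2}$, and let $G_n,G$ be the empirical and true distribution functions of $X$. Doob's inequality for the martingale $(G_n-G)/(1-G)$ gives $\sup_{x\le kh}|G_n-G|=O_P(h\epsilon_n)$. Integrating by parts,

$$\frac1{nh}\sum_i\phi(X_i/h)=\int\phi(u)f(hu)du+O_P(\epsilon_n), \tag{2.2}$$

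uniformly over functions $\phi$ supported in $[0,k]$ whose total variation is bounded by a constant.

Let $S_ng(x)=\sum_iw_{x,i}g(X_i)$ be the one-sided smoother. Its population version is $Sg(x)=\int_0^1L(u;x,h)g(x+hu)du$, where $L(u;x,h)$ is the equivalent kernel for the weight $K(u)f(x+hu)$. This kernel is smooth in $(x,h)$, and $L(u;x,0)=L(u)$. Applying (2.2) to the normal equations gives

$$nhf(X_i)w_{x,i}=L\big((X_i-x)/h;x,h\big)+O_P(\epsilon_n), \tag{2.3}$$

uniformly for $0\le x\le(k-1)h$ and $X_i\in[x,x+h]$. All other weights are zero.

*(i) Approximation of bias*

The bias is $-(I-S_n)^km(0)$. By Taylor's formula,

$$(S-I)g(x)=h^r\int_0^1\!\!\int_0^1L(u;x,h)\,u^r\,\frac{(1-v)^p}{p!}\,g^{(r)}(x+huv)\,dv\,du .$$

By induction, $(I-S)^jm(x)=h^{rj}g_j(x,h)$, where $g_j$ is smooth and $g_j(x,0)=(-\gamma_r(L)/r!)^jm^{(rj)}(x)$. Now

$$(I-S_n)^k-(I-S)^k=\sum_{j=0}^{k-1}(I-S_n)^{k-1-j}(S-S_n)(I-S)^j .$$

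Both smoothers reproduce constants. Hence (2.2) and (2.3) give $(S-S_n)g(x)=O_P(h\epsilon_n)\sup|g'|$ and $\sum_i|w_{x,i}|=O_P(1)$, uniformly for $x\le(k-1)h$. The bias is therefore $-h^{rk}g_k(0,0)+O(h^{rk+1})+O_P(h\epsilon_n)$.

*(ii) Approximation of variance*

By (2.2), (2.3) and induction on $j$, the weight of $Y_i$ in $S_n^jY(x)$ is

$$\frac{L^{*j}((X_i-x)/h)+o_P(1)}{nhf(0)},$$

uniformly for $x\le(k-j)h$, and it vanishes unless $X_i\in[x,x+jh]$. So the weight of $Y_i$ in $\widetilde m_k(0)$ is $\{L^{[k]}(X_i/h)+o_P(1)\}/(nhf(0))$ for $X_i\le kh$, and zero otherwise. Summing the squares by (2.2) completes the proof. ∎

Let $\widehat L(\xi)=\int L(u)e^{-i\xi u}du$ and $F=1-\widehat L$. A real $L\in L^2[0,1]$ lies in $\mathcal L_r$ exactly when $F(\xi)=O(\xi^r)$ at the origin. The transform of $L^{[k]}$ is $1-F^k$, so $L^{[k]}$ is a kernel of order $rk$ on $[0,k]$.

Expansion in Legendre polynomials shows that every such kernel has squared norm at least $k^{-1}\sum_{j<rk}(2j+1)=r^2k$. This classical minimum is attained by the local polynomial fit of degree $rk-1$ with uniform weights. We therefore define the *efficiency* of $k$-fold twicing as $r^2k/V_k(L)$.

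Call $L$ *stable* if $|F|\le1$ on the real line. This condition is familiar from van Cittert deconvolution (Hill and Ioup, 1976).

**Theorem 2.** For every $L\in\mathcal L_r$,

$$\frac{V_k(L)}k=\int L^2+\frac1{2\pi}\sum_{j=1}^{k-1}\Big(1-\frac jk\Big)\int|F|^{2j-2}(1-|F|^2)^2d\xi . \tag{2.4}$$

Hence $V_k(L)/k$ increases strictly to a limit $\ell(L)\le\infty$.

(a) If $L$ is not stable, then $V_k(L)^{1/(2k)}\to\sup|F|>1$.

(b) If $L$ is stable, then $\ell(L)<\infty$ if and only if $L$ has a continuous version on $[0,1]$. In that case $L(1)=0$ and $\ell(L)=L(0)$.

**Proof.** By Plancherel's theorem, $2\pi V_j=\int(1-2\,\mathrm{Re}\,F^j+|F|^{2j})d\xi$, with $V_0=0$. Therefore

$$2\pi(V_{j+1}-2V_j+V_{j-1})=\int|F|^{2j-2}(1-|F|^2)^2d\xi-2\,\mathrm{Re}\int F^{j-1}\widehat L^2d\xi .$$

The last integral is a linear combination of the values $L^{*i}(0)$ with $i\ge2$. These are zero, because such $L^{*i}$ are continuous and vanish on the negative half-line. Summing twice gives (2.4), and (a) follows from it.

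If $L$ is stable, monotone convergence in (2.4) gives

$$\ell(L)=\frac1{2\pi}\int(|\widehat L|^2+1-|F|^2)d\xi=\frac1{2\pi}\int2\,\mathrm{Re}\,\widehat L\,d\xi .$$

The integrand is nonnegative and is the Fourier transform of $L(|u|)$. If it is integrable, Fourier inversion shows that $L(|u|)$ has a version continuous on the whole line, with value $\ell(L)$ at $0$. Conversely, if an integrable function is continuous at $0$ and has a nonnegative transform, then that transform is integrable. This proves (b). ∎

**Theorem 3.** For each $r\ge1$ the limit

$$c_r=\lim_{k\to\infty}\ \inf_{L\in\mathcal L_r}\frac{V_k(L)}{k}$$

exists and satisfies

$$r(r+1)<c_r<(r+1)(r+2).$$

There is exactly one $\Lambda_r\in\mathcal L_r$ with $V_k(\Lambda_r)\le c_rk$ for all $k$, and it is analytic on $[0,1]$. If $L_k\in\mathcal L_r$ and $V_k(L_k)/k\to c_r$, then $L_k\to\Lambda_r$ in $L^2$.

**Proof.** Parts (i)–(iv) minimize $\ell$. Part (v) identifies the minimum with $c_r$, and part (vi) proves the bounds.

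*(i) Reduction to entire functions*

Let $\tau=\cos$ if $r$ is odd and $\tau=\sin$ if $r$ is even. Let $\mathcal G_r$ consist of the functions

$$g(z)=\tau(z)-\int_{-1}^1\varphi(t)\tau(zt)dt \tag{2.5}$$

that are $O(z^{r+1})$ at the origin, where $\varphi$ is real and continuous and has the parity of $\tau$. Put $c(g)=4\varphi(1)$.

For real $L\in L^2[0,1]$ define

$$g_L(z)=\tau(z)-\int_0^1L(u)\tau(z(1-2u))du,$$

and define $\widetilde g_L$ in the same way with $\tau'$ in place of $\tau$. For real $z$ these are, up to order and sign, the real and imaginary parts of $e^{iz}F(2z)$. Thus

$$g_L(z)^2+\widetilde g_L(z)^2=|F(2z)|^2 . \tag{2.6}$$

If $L\in\mathcal L_r$, both functions are $O(z^r)$, and parity improves this to $g_L=O(z^{r+1})$. If also $\ell(L)<\infty$, Theorem 2 and the substitution $t=1-2u$ give

$$g_L\in\mathcal G_r,\qquad |g_L|\le1\text{ on }\mathbb R,\qquad c(g_L)=\ell(L). \tag{2.7}$$

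Conversely, given $g\in\mathcal G_r$, put

$$L(u)=4(1-u)\varphi(1-2u). \tag{2.8}$$

The same substitution and parity show that $g_L=g$ and $\widetilde g_L=g'$. So $L\in\mathcal L_r$ and $L(0)=c(g)$, and $L$ is stable if $g^2+g'^2\le1$ on $\mathbb R$.

*(ii) A comparison formula*

Call $T\in\mathcal G_r$ *oscillating* if $T'$ has a zero of order exactly $r$ at the origin, and its other zeros $\pm z_1,\pm z_2,\dots$ are real and satisfy

$$|T(z_j)|\ge1,\qquad T(z_j)T''(z_j)<0 .$$

Let $T$ be oscillating, and let $g\in\mathcal G_r$ satisfy $|g|\le1$ on $\mathbb R$. We claim that

$$c(g)\ge c(T),\quad\text{with equality only if }g=T. \tag{2.9}$$

The odd meromorphic function $H=(g-T)/T'$ is regular at $0$. Its only possible poles are simple ones at $\pm z_j$, with residues

$$\rho_j=\frac{g(z_j)-T(z_j)}{T''(z_j)}\ge0 .$$

By the Riemann–Lebesgue lemma, $g-T$ and $T'-\tau'$ are $o(e^{|\mathrm{Im}\,z|})$ as $|z|\to\infty$. On the circles about $0$ through the positive zeros of $\tau$, we have $|\tau'(z)|\ge Ce^{|\mathrm{Im}\,z|}$ for some $C>0$. So $H\to0$ uniformly on these circles, and the residue theorem gives

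$$H(z)=\sum_{j\ge1}\frac{2z\rho_j}{z^2-z_j^2}.$$

Let $z=iy$ with $y\to\infty$. Monotone convergence gives $zH(z)\to2\sum\rho_j$. On the other hand, continuity of $\varphi$ at $1$ in (2.5) gives $g(z)-\tau(z)=\{c(g)/2+o(1)\}\tau'(z)/z$, and likewise for $T$. Hence $c(g)-c(T)=4\sum\rho_j$. If this is zero then $H=0$. This proves (2.9).

*(iii) Construction of the extremal function*

Let $N\ge1$ and $\nu=2N+r+1$. Among the polynomials $x^{r+1}Q(x^2)$ with $Q$ monic of degree $N$, take the one of least maximum modulus on $[0,1]$. Divide it by that maximum and call the result $U$.

By Chebyshev's alternation theorem, $U=\pm1$ alternately at points $0<x_0<\dots<x_N\le1$. Counting degrees, the zeros of $U'$ are exactly the origin, with multiplicity $r$, and $\pm x_0,\dots,\pm x_{N-1}$. In particular $x_N=1$. It follows that

$$(1-x^2)U'(x)^2R_\nu(\nu x)=\nu^2(\nu x)^{2r}\{1-U(x)^2\}$$

for an even monic polynomial $R_\nu$ of degree $2r$.

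The Bernstein–Szegő inequality states that $(1-x^2)U'^2\le\nu^2(1-U^2)$ on $[-1,1]$. It gives $R_\nu(w)\ge w^{2r}$ for $|w|\le\nu$. It also gives $\arcsin x_{j+1}-\arcsin x_j\ge\pi/\nu$, and so $\nu\arcsin x_0\le(r+1)\pi/2$.

The function $T_\nu(z)=U(\sin(z/\nu))$ is a trigonometric polynomial of degree $\nu$ in $z/\nu$, bounded by $1$ on $\mathbb R$. Thus $|T_\nu(z)|\le e^{|\mathrm{Im}\,z|}$, and as $N\to\infty$ a subsequence converges locally uniformly to an entire function $T$. This function has the parity of $\tau$ and is $O(z^{r+1})$. It is not constant, because $|T|=1$ somewhere in $[0,(r+1)\pi/2]$. By Hurwitz's theorem, $T'$ has only real zeros.

With $w=\nu\sin(z/\nu)$ we have $R_\nu(w)T_\nu'^2=w^{2r}(1-T_\nu^2)$. Lagrange interpolation at $2r+1$ points where $T'\ne0$ shows that the coefficients of $R_\nu$ converge along the subsequence. In the limit,

$$R(z)T'(z)^2=z^{2r}\{1-T(z)^2\},\qquad R(z)=z^{2r}+cz^{2r-2}+\cdots, \tag{2.10}$$

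where $R$ is even and $R(z)\ge z^{2r}$ on $\mathbb R$.

Comparing orders at the origin, $R(0)\neq0$ and $T'$ vanishes to order exactly $r$. So $R>0$ on $\mathbb R$. Solving (2.10) near $0$ and continuing analytically along the real line, we get

$$T=\pm\sin\theta,\qquad\theta(z)=\int_0^zs^rR(s)^{-1/2}ds .$$

Since $0<|\theta'|\le1$ away from $0$, we have $T^2+T'^2\le1$ on $\mathbb R$. At each nonzero zero of $T'$ we have $|T|=1$ and $TT''=-\theta'^2<0$.

It remains to show that $T\in\mathcal G_r$. Outside a large disc there is an odd analytic function $\delta(z)=c/(2z)+O(z^{-3})$ with $1+\delta'=z^rR^{-1/2}$. There $T=\pm\sin(z+\delta+\text{const})$. By parity, after changing the sign of $T$ if necessary,

$$T(z)=\tau(z+\delta(z)). \tag{2.11}$$

Hence $T-\tau=a_+(z)e^{iz}+a_-(z)e^{-iz}$, where $a_\pm$ are analytic outside the disc and vanish at infinity. So $T-\tau$ is square integrable on $\mathbb R$ and of exponential type at most $1$. The Paley–Wiener theorem gives (2.5) with $\varphi\in L^2$.

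For $|t|<1$, deform the path of the inversion integral $\int(T-\tau)e^{-izt}dz$ so that it passes above the disc. By Jordan's lemma the $a_+$ term contributes nothing, and the $a_-$ term reduces to an integral around a fixed circle. Thus $\varphi$ is the restriction of an entire function of $t$.

Integration by parts in (2.5) now gives $T-\tau=c(T)\tau'/(2z)+O(z^{-2})$ on $\mathbb R$. Comparison with (2.11) gives $c(T)=c$. So $T$ is an oscillating member of $\mathcal G_r$.

*(iv) The minimum of $\ell$*

Let $\Lambda_r$ be the kernel (2.8) belonging to $T$. It is stable, and $\ell(\Lambda_r)=c$. By (2.7) and (2.9), $\ell(L)\ge c$ for every $L\in\mathcal L_r$.

If $\ell(L)=c$, then $g_L=T$, and (2.6) forces $\widetilde g_L(\pm z_j)=0$. So $\widetilde g_L/T'$ is entire. It tends to $1$ on the circles used in (ii), and hence equals $1$. The pair $(g_L,\widetilde g_L)$ determines $F$, so $L=\Lambda_r$.

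*(v) Kernels depending on $k$*

By Theorem 2, $\inf_LV_k(L)/k\le V_k(\Lambda_r)/k<c$. Let $L_k\in\mathcal L_r$ be any sequence with $\limsup V_k(L_k)/k\le c$. By (2.4) it is bounded in $L^2$. Take any subsequence converging weakly to some $L$. Then $L\in\mathcal L_r$, the Fourier transforms converge pointwise, and

$$\|L\|^2\le\liminf\|L_k\|^2 .$$

Let $D_k(L)$ be the second term on the right of (2.4), which increases with $k$. For fixed $j$, Fatou's lemma gives $D_j(L)\le\liminf D_j(L_k)\le\liminf D_k(L_k)$. Letting $j\to\infty$,

$$\ell(L)-\|L\|^2\le\liminf D_k(L_k).$$

Adding the two displays gives $\ell(L)\le\liminf V_k(L_k)/k\le c$. By (iv), $L=\Lambda_r$ and $\ell(L)=c$. The displays then force $V_k(L_k)/k\to c$ and $\|L_k\|\to\|\Lambda_r\|$, so the convergence is strong.

Since this holds for every weakly convergent subsequence, it holds for the whole sequence. Taking $L_k$ to be near-minimizers gives $c_r=c$.

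*(vi) Bounds for $c_r$*

Let $P_r$ be the Legendre polynomial and $j_r(z)=\frac12(-i)^r\int_{-1}^1P_r(t)e^{izt}dt$ the spherical Bessel function. Integration by parts shows that $\psi_r(z)=\pm zj_r(z)$, with a suitable sign, has the form (2.5) with $\varphi=P_r'/2$. It vanishes to order exactly $r+1$ at $0$. Thus $\psi_r\in\mathcal G_r$ and $c(\psi_r)=r(r+1)$.

The zeros of $\psi_r$ are real, and hence, by its product expansion, so are those of $\psi_r'$. Moreover

$$\psi_r''=-W\psi_r,\qquad W(z)=1-\frac{r(r+1)}{z^2},$$

and $\psi_r^2+\psi_r'^2\to1$ as $z\to\infty$. On the part of the positive axis where $W\le0$, the equation shows that $|\psi_r|$ and $|\psi_r'|$ increase. Where $W>0$ we use Sonin's identities

$$(\psi_r^2+\psi_r'^2/W)'=-W'\psi_r'^2/W^2,\qquad(W\psi_r^2+\psi_r'^2)'=W'\psi_r^2 .$$

The first bracket decreases strictly to $1$. So $|\psi_r|>1$ and $\psi_r\psi_r''<0$ at all nonzero critical points, and $\psi_r$ is oscillating. Applying (2.9) with $\psi_r$ as the oscillating function and $T$ as the bounded one gives $c_r>r(r+1)$.

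The second bracket increases strictly to $1$, so $|\psi_r'|<1$ on $\mathbb R$ for every $r$. Now $\pm\psi_{r+1}'\in\mathcal G_r$, with $\varphi(t)=tP_{r+1}'(t)/2$ and $4\varphi(1)=(r+1)(r+2)$. Comparing this function with $T$ by (2.9) gives $c_r<(r+1)(r+2)$. ∎

The best limiting efficiency is thus $r^2/c_r$. We now evaluate it for Nadaraya-Watson and local linear smoothing. Let $\mathbf K(\kappa)$ and $\mathbf E(\kappa)$ be the integrals of $(1-\kappa\sin^2\omega)^{-1/2}$ and $(1-\kappa\sin^2\omega)^{1/2}$ over $[0,\pi/2]$. The decreasing function $2\mathbf E-\mathbf K$ has a single zero $\kappa_0=0.8261\ldots$, the parameter of Euler's figure-eight elastica, and $\mathbf K(\kappa_0)=2.3210\ldots$.

**Theorem 4.** We have

$$c_1=\frac{\pi^2}4,\qquad c_2=2(2\kappa_0-1)\mathbf K(\kappa_0)^2=7.027\ldots,$$

so the best limiting efficiencies are $0.405\ldots$ and $0.569\ldots$. For $0<u<1$,

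$$\Lambda_1(u)=\frac\pi2\sqrt{\frac{1-u}u}\,J_1\big(\pi\sqrt{u(1-u)}\big),\qquad
\Lambda_2(u)=4(1-u)\sum_{j\ge1}\sin\delta(j\pi)\,\sin(2\pi ju),$$

where $J_1$ is the Bessel function and

$$\delta(z)=\int_z^\infty\Big\{1-\frac{s^2}{\sqrt{s^4+c_2s^2+\mathbf K(\kappa_0)^4}}\Big\}ds .$$

For $r=1$ and for $r=2$ there is a kernel $K$, analytic on $[0,1]$ and positive on $[0,1)$, with $K_{(r-1)}=\Lambda_r$.

**Proof.**

*(i) Nadaraya-Watson smoothing*

Here $R=z^2+c$, so (2.11) reads $T=\cos\sqrt{z^2+c}$. Since $T(0)=0$ and $2<c<6$, we get $c=\pi^2/4$. The classical formula

$$\cos\sqrt{z^2+a^2}=\cos z-\frac a2\int_{-1}^1\frac{J_1(a\sqrt{1-t^2})}{\sqrt{1-t^2}}\cos zt\,dt$$

and (2.8) give $\Lambda_1$. Since $J_1>0$ on $(0,\pi/2]$, we may take $K(u)=\Lambda_1(|u|)$.

*(ii) The constant for local linear smoothing*

Here $R=z^4+cz^2+b^4$ with $b>0$ and $6<c<12$. Since $T$ is odd, $T(iy)=iv(y)$ with $v$ real, and (2.10) becomes

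$$R(iy)v'^2=y^4(1+v^2).$$

So $R(iy)$ never vanishes, which means $c<2b^2$. Write $c=2(2\kappa-1)b^2$ with $\frac12<\kappa<1$.

We need the identity

$$I(\kappa):=\int_0^\infty\Big\{1-\frac{t^2}{\sqrt{t^4+2(1-2\kappa)t^2+1}}\Big\}dt=2\mathbf E(\kappa)-\mathbf K(\kappa),\qquad 0<\kappa<1 .$$

To check it, put $t=\tan(\omega/2)$ and $\Delta=(1-\kappa\sin^2\omega)^{1/2}$. The differential under the integral becomes $d(t-t\Delta)+\{\Delta-1/(2\Delta)\}d\omega$, and $t-t\Delta$ tends to zero at both ends of $0<\omega<\pi$.

As $y\to\infty$, the equation for $v$ gives

$$|v(y)|=\sinh\int_0^ys^2R(is)^{-1/2}ds=\sinh\{y-bI(\kappa)+o(1)\}.$$

By (2.11), $v(y)=\sinh\{y+o(1)\}$. Hence $I(\kappa)=0$ and $\kappa=\kappa_0$.

On the real axis, $\theta(z)=z-bI(1-\kappa_0)+o(1)$. So (2.11) gives $bI(1-\kappa_0)=j\pi$ for an integer $j$. Legendre's relation is

$$\mathbf E(\kappa)\mathbf K(1-\kappa)+\mathbf E(1-\kappa)\mathbf K(\kappa)-\mathbf K(\kappa)\mathbf K(1-\kappa)=\pi/2 .$$

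At $\kappa_0$ it yields $I(1-\kappa_0)=\pi/\mathbf K(\kappa_0)$. Therefore $b=j\mathbf K(\kappa_0)$ and $c=j^2\cdot7.027\ldots$. Since $c<12$, we have $j=1$.

*(iii) Positivity of the local linear weight*

By analytic continuation, $T(z)=\sin(z+\delta(z))$ for all $z>0$, with $\delta$ as in the statement. Put $a=2\kappa_0-1$ and $\eta(w)=(1+2aw+w^2)^{-1/2}$, so that $\delta(z)=\int_z^\infty\{1-\eta(b^2/s^2)\}ds\ge0$.

For $w\ge0$ we have $0<\eta\le1$ and $\eta''=2\eta^3-3(1-a^2)\eta^5$. Since $1.7<3(1-a^2)<2$, it follows that $0\le\eta''\le\frac12$. Hence $0\le\eta(w)-1+aw\le w^2/4$, and

$$0\le\frac c{2z}-\delta(z)\le\frac{b^4}{12z^3}.$$

Together with $0\le\delta-\sin\delta\le\delta^3/6$, this gives

$$0\le\frac c{2z}-\sin\delta(z)\le\Big(\frac{b^4}{12}+\frac{c^3}{48}\Big)\frac1{z^3}<\frac{10}{z^3}.$$

By (2.5), the sine coefficients of $\varphi$ on $[-1,1]$ are $-T(j\pi)=(-1)^{j+1}\sin\delta(j\pi)$. With (2.8) this gives the series for $\Lambda_2$. The sine coefficients of $ct/4$ are $(-1)^{j+1}c/(2j\pi)$. Using $|\sin j\pi t|\le j\pi|t|$, we obtain

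$$\Big|\frac{\varphi(t)}t-\frac c4\Big|\le\sum_{j\ge1}\frac{10}{(j\pi)^2}=\frac53<\frac c4 .$$

So $K(u)=\Lambda_2(u)/(1-2u)$ is analytic on $[0,1]$ and positive on $[0,1)$. Since $\Lambda_2\in\mathcal L_2$, the polynomial $q=1-2u$ satisfies (2.1). Thus $K_{(1)}=\Lambda_2$. ∎

The last theorem covers the uniform, triangular, Epanechnikov, biweight, triweight, tricube and truncated Gaussian kernels.

**Theorem 5.** Suppose that either

(a) $K(u)\ge K(0)(1-u)$ on $[0,1]$, or

(b) $K$ is nonincreasing and twice continuously differentiable on $[0,1]$, with $K'(0)=0$.

Then, for every $p\ge0$, the kernel $K_{(p)}$ is not stable, and $V_k(K_{(p)})$ grows exponentially in $k$.

**Proof.** Suppose that $L=K_{(p)}=qK$ is stable, and let $r=p+1$. By Theorems 2 and 3, $L(1)=0$ and $L(0)\ge c_r>r(r+1)$.

*(i) Case (a)*

By (2.1) and the Cauchy–Schwarz inequality,

$$L(0)=\max_P\frac{K(0)P(0)^2}{\int_0^1KP^2},$$

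where $P$ runs over nonzero polynomials of degree at most $p$. So $L(0)$ is at most its value for the triangular kernel. Applying (2.8) to $\psi_r$ shows that the triangular equivalent kernel is $2(1-u)P_r'(1-2u)$. Its value at $0$ is $r(r+1)$, a contradiction.

*(ii) Case (b)*

By case (a) we may assume that $K$ is not constant. Taking $P=q'$ in (2.1) and integrating by parts gives $2q'(0)=-K(0)q(0)^2-\int_0^1K'q^2$. Hence

$$L(0)^2+2L'(0)=-K(0)\int_0^1K'q^2>0 .$$

Since $L(1)=0$, integration by parts gives, as $\xi\to\infty$,

$$\xi^2\,\mathrm{Re}\,\widehat L(\xi)=L'(1)\cos\xi-L'(0)+o(1),\qquad\xi^2|\widehat L(\xi)|^2\to L(0)^2 .$$

Along the zeros of $\cos\xi$ we get $\xi^2(|F|^2-1)\to L(0)^2+2L'(0)>0$. This contradicts stability. In both cases the growth follows from Theorem 2(a). ∎

## 3. Concluding Remarks

For $k=2$ and $p=0,1$, Theorem 1 gives the formulas of Jo (1997), provided the integrals of the twicing kernel are taken over its full support $[0,2]$. The one-sided residuals are essential. With two-sided windows, the Nadaraya-Watson bias at $\alpha h$ is $hm'(0)B(\alpha)+o_P(h)$, where $B(\alpha)=\int_{-\alpha}^1uK\big/\int_{-\alpha}^1K$. After twicing, the bias at $0$ is

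$$hm'(0)\int_0^1K_{(0)}(u)\{B(0)-B(u)\}du+o_P(h).$$

The integral is positive, since $B(u)<B(0)$ for $u>0$. Similarly, the two-sided local linear fit with the uniform kernel has leading bias $-h^2m''(0)(1-4\alpha+\alpha^2)/12$ at $\alpha h$, and twicing leaves $-h^2m''(0)/72$ at $0$. The proofs in Jo (1997) treat these bias coefficients as slowly varying in $x$, whereas they vary on the scale $h$.

Our efficiency compares variances at equal order and equal window. One may instead give each estimator its own optimal bandwidth. Suppose the bias is $\beta m^{(N)}(0)h^N\neq0$ and the variance constant is $V$. The minimized asymptotic MSE is then proportional to $(V|\beta|^{1/N})^{2N/(2N+1)}$. The local polynomial fit with uniform weights has $V=N^2$ and $|\beta|=N!/(2N)!$, so $V|\beta|^{1/N}\sim eN/4$.

For $k$-fold twicing of $\Lambda_r$ we have $N=rk$ and $V\sim c_rk$, and (2.6) and (2.10) give $|\beta|^{1/N}=\frac12R(0)^{-1/(2r)}$. As $k\to\infty$, the ratio of the minimized errors therefore tends to $\pi/e\approx1.156$ for $\Lambda_1$, and to $c_2/\{e\mathbf K(\kappa_0)\}\approx1.114$ for $\Lambda_2$. We do not claim that these kernels are optimal for this second criterion.

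Van Damme et al. (2017) studied a related extremal problem, the minimum-energy inversion of a two-level quantum system with robustness to detuning. They solved the first order with elliptic functions and the next two numerically. We expect their first-order problem to lead to the same constant $c_2$, but we neither use nor prove this connection.

For $r\ge3$ we have not found a closed form for $c_r$, nor shown that $\Lambda_r$ is the equivalent kernel of a nonnegative weight.
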